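# Worst-Case Efficiency of Kendall's Tau Eigenspaces and Its Hidden Moment Constraints

Claude

*Autonomous unpublished manuscript*

The multivariate Kendall's tau matrix is used for centralized and distributed principal component analysis (PCA) because it needs no moments and appears to lose little at the Gaussian distribution. In this article we ask how much it can lose, relative to PCA on Gaussian data, when the scatter matrix is chosen unfavourably. We determine the worst-case ratio of asymptotic risks exactly, for every elliptical law, every dimension $p\ge3$, every rank $K$ and any number of machines. At the Gaussian distribution, the sharp lower bound on the efficiency is $3\sqrt3/(2\pi)\approx0.827$ for $K\le2$ and $3/4$ for $K\ge3$. For general laws, moment constraints reappear. Apart from a mild condition near the centre, the worst-case ratio is finite if and only if the first moment exists when $K\le2$, and if and only if the second moment exists when $K\ge3$. We also solve the opposite problem. For a fixed scatter matrix, the worst case over all radial laws is exactly $4/3$ times the risk of the spatial sign covariance matrix with known centre.

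## 1 Introduction

For elliptical data, the population multivariate Kendall's tau matrix has the same ordered eigenspaces as the scatter matrix. This is the basis of the Elliptical Component Analysis (ECA) of Han and Liu (2018). He, Liu and Wang (2022) combined ECA with the projection averaging of Fan, Wang, Wang and Zhu (2019), and obtained a convergence rate without moment constraints. In their simulations, distributed ECA is almost as accurate as distributed PCA on Gaussian data, and its error grows by only about a fifth on Cauchy data.

It is natural to ask whether these two observations hold for every scatter matrix. The known rates do not decide this. They contain unspecified constants and, unlike the error of Gaussian PCA, they do not tend to zero with the trailing eigenvalues.

The closest earlier work concerns asymptotic efficiency. Marden (1999) and Croux, Ollila and Oja (2002) studied the eigenvectors of sign and rank covariance matrices and evaluated their efficiencies in particular models. Magyar and Tyler (2014) showed that the spatial sign covariance matrix can have arbitrarily small efficiency, even for Gaussian data. That matrix is distribution-free within the elliptical family. Kendall's tau is not, and its variance is more complicated (Dürre, Tyler and Vogel, 2016). Hallin, Paindaveine and Verdebout (2014) obtained uniform efficiency guarantees for a different class, the one-step R-estimators. In the distributed setting, Li, Zhang and Zhou (2025) computed exact variance ratios for the sample covariance matrix and extended their multi-round algorithm to Kendall's tau. To our knowledge, no sharp bound in the spirit of Hodges and Lehmann (1956) is available for Kendall's tau eigenspaces in general dimension.

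The contributions of this article are as follows. Firstly, we find the exact worst case over scatter matrices for every radial law. It depends on $K$ only through whether $K\le2$ or $K\ge3$. Secondly, we show that it is comparable, with absolute constants, to a product of a positive and a negative moment. Thirdly, we find the exact worst case over radial laws for every scatter matrix. The main device is a lifting from $\mathbb R^p$ to $\mathbb R^{p+4}$. It turns the asymptotic variance, which is a ratio, into a convex and rotation-invariant functional of a probability measure on a sphere.

Section 2 gives notations, and Section 3 derives the asymptotic risk. Section 4 states the main theorems. Section 5 treats factor models, Section 6 gives closed forms for Gaussian and $t$ data, and Section 7 is a discussion. Proofs are in the Supplementary Materials.

## 2 Notations and Preliminaries

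We write $|x|$ for the Euclidean norm and $x_{1:a}=(x_1,\dots,x_a)$. A prime on a random variable denotes an independent copy. For matrices with orthonormal columns, $\rho(V_1,V_2)=\|V_1V_1^\top-V_2V_2^\top\|_F$. Expectations of nonnegative quantities may be infinite, and $0\cdot\infty=0$. The following assumption is in force throughout.

**Assumption 2.1.** The observations are independent copies of $X=\mu+\Sigma^{1/2}Z\in\mathbb R^p$, where $p\ge3$ and $Z=\xi U$. Here $U$ is uniform on $S^{p-1}$, and $\xi>0$ is independent of $U$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ of $\Sigma$ satisfy $\lambda_K>\lambda_{K+1}$, where $1\le K<p$.

Let $V_K$ contain the $K$ leading eigenvectors of $\Sigma$. All estimators below are orthogonally equivariant, so we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$.

**Distributed ECA.** There are $m$ machines with $n$ observations each, and $N=mn$. Machine $l$ computes
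$$
\widehat{\mathbf K}^{(l)}=\binom n2^{-1}\sum_{s<t}\frac{(X^{(l)}_s-X^{(l)}_t)(X^{(l)}_s-X^{(l)}_t)^\top}{|X^{(l)}_s-X^{(l)}_t|^2}
$$
and the projection $\widehat P^{(l)}$ onto its $K$ leading eigenvectors. Any ties are broken uniformly at random. The estimator $\widetilde V_K$ of He, Liu and Wang (2022) consists of the $K$ leading eigenvectors of $m^{-1}\sum_l\widehat P^{(l)}$. The case $m=1$ is full-sample ECA.

## 3 Asymptotic Risk of Distributed ECA

Let $Q(x)=\sum_l\lambda_lx_l^2$ and $g\sim N(0,I_p)$. For $i\ne j$, define
$$
b_{ij}=\mathbb E\frac{g_i^2g_j^2}{Q(g)},\qquad f_{ij}(x)=\frac{x_ix_j}{b_{ij}Q(x)},
$$
$$
v_{ij}=4\,\mathbb E\Big[\big(\mathbb E[f_{ij}(Z-Z')\mid Z]\big)^2\Big],\qquad s_{ij}=\mathbb Ef_{ij}(U)^2 .
$$
For $i\le K<j$, put $\alpha_{ij}=\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$. Sums over $i,j$ run over this range.

**Proposition 3.1.** *For fixed $\Sigma$ and radial law, as $n\to\infty$ and uniformly in $m\ge1$,*
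$$
N\,\mathbb E\rho^2(\widetilde V_K,V_K)=2\sum_{i,j}\alpha_{ij}v_{ij}+O(n^{-1/2}).
$$
*If the machines use the spatial sign covariance matrix $n^{-1}\sum_t(X_t-\mu)(X_t-\mu)^\top/|X_t-\mu|^2$ instead, the same holds with $s_{ij}$ in place of $v_{ij}$.*

This proposition combines a standard expansion with the sign-symmetry argument of Fan et al. (2019). For full-sample PCA on Gaussian data, the corresponding limit is $2\sum\alpha_{ij}$ (Anderson, 1963). We therefore study the risk ratios
$$
R_K(\Sigma,\xi)=\frac{\sum\alpha_{ij}v_{ij}}{\sum\alpha_{ij}},\qquad R_K^{\rm sign}(\Sigma)=\frac{\sum\alpha_{ij}s_{ij}}{\sum\alpha_{ij}} .
$$
The Gaussian benchmark is also the right one for heavy tails. Tyler's (1987) estimator with known centre has ratio $(p+2)/p$ for every $\Sigma$ and every radial law.

## 4 Theoretical Properties

Let $q_a$ be the density of $Z_{1:a}$ for $a=1,2$. Given $A=|Z_{1:3}|$, the variable $Z_1$ is uniform on $[-A,A]$. Define
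$$
H(x)=\mathbb E\left[\frac1{2A}\log\left|\frac{x+A}{x-A}\right|\right],
$$
which is the Hilbert integral $\mathrm{p.v.}\int q_1(u)(x-u)^{-1}du$. Put
$$
C_1(\xi)=4\,\mathbb E\big[Z_2^2H(Z_1)^2\big],\qquad C_2(\xi)=16\pi^2\,\mathbb E\big[Z_3^2Z_4^2\,q_2(Z_1,Z_2)^2\big].
$$
The second constant is needed only for $K\ge3$, in which case $p\ge4$.

**Theorem 4.1.** *For every radial law, the following equality holds in $(0,\infty]$:*
$$
\sup_\Sigma R_K(\Sigma,\xi)=\begin{cases}C_1(\xi),&K\le2,\\ C_2(\xi),&K\ge3.\end{cases}
$$

The next theorem identifies the size of these constants.

**Theorem 4.2.** *Let $a\in\{1,2\}$, $p\ge a+2$ and $M_a=\mathbb E|Z|^a\cdot\mathbb E|Z-Z'|^{-a}$. There is an absolute constant $c>0$ such that*
$$
c\,M_a\le C_a(\xi)\le2\pi M_a .
$$
*In particular, if $\mathbb E\xi^{-a/2}<\infty$, then $C_a(\xi)<\infty$ if and only if $\mathbb E|X|^a<\infty$.*

The condition $\mathbb E\xi^{-a/2}<\infty$ holds whenever $Z$ has a bounded density near the origin. For such laws, ECA stays within a constant factor of the Gaussian risk at all scatter matrices exactly when one moment ($K\le2$) or two moments ($K\ge3$) exist. The sample covariance matrix needs four.

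For a fixed scatter matrix, in contrast, heavy tails cause only a bounded loss.

**Theorem 4.3.** *For every $\Sigma$ and $K$,*
$$
\sup_\xi R_K(\Sigma,\xi)=\tfrac43\,R_K^{\rm sign}(\Sigma).
$$

Thus removing the centre by pairwise differences retains at least three quarters of the efficiency. The general variance inequality for U-statistics guarantees only one half.

## 5 Application to Elliptical Factor Models

In an elliptical factor model, $\Sigma=LL^\top+\Sigma_u$ with $L\in\mathbb R^{p\times K}$. Let $r=\operatorname{Tr}(\Sigma)/\lambda_1$ be the effective rank.

**Corollary 5.1.** *(i) The supremum in Theorem 4.1 is unchanged if $\Sigma$ is restricted to the form $LL^\top+\delta I_p$ with $\delta>0$.*

*(ii) If $r>4$, then for every radial law and every $K$,*
$$
R_K(\Sigma,\xi)\le\frac43\cdot\frac{r^2}{(r-2)(r-4)} .
$$

He, Liu and Wang (2022) assume $\lambda_1/\lambda_p\le Cp^\alpha$ with $\alpha<1/2$, which forces $r\to\infty$ as $p\to\infty$. In their regime, part (ii) bounds the ratio by $4/3+o(1)$ for all tails. The moment constraints concern dominant factors, which carry most of the trace. In a one-factor Cauchy model, for example, the proof of Theorem 4.1 shows that the efficiency of ECA tends to zero with the idiosyncratic noise.

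## 6 Examples

**Corollary 6.1.** *For Gaussian data, $C_1=2\pi/(3\sqrt3)$ and $C_2=4/3$. For multivariate $t_\nu$ data, $C_a=\infty$ when $\nu\le a$, and otherwise*
$$
C_1=\frac4{3(\nu-1)}\left[1+\pi^2\frac{\mathrm B(1/2,3\nu/2)}{\mathrm B(1/2,\nu/2)^3}\right],\qquad C_2=\frac{4\nu}{3(\nu-2)},
$$
*where $\mathrm B$ is the beta function. None of these values depends on $p$.*

Table 1 evaluates these formulas. Its last row is the classical ratio $(\nu-2)/(\nu-4)$ for the sample covariance matrix, which does not depend on $\Sigma$.

*Table 1: Worst-case asymptotic risk relative to PCA on Gaussian data.*

| Method | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_6$ | Gaussian |
|---|---|---|---|---|---|---|
| ECA, $K\le2$ | $\infty$ | 3.088 | 2.125 | 1.812 | 1.566 | 1.209 |
| ECA, $K\ge3$ | $\infty$ | $\infty$ | 4 | 2.667 | 2 | 1.333 |
| PCA | $\infty$ | $\infty$ | $\infty$ | $\infty$ | 2 | 1 |

For $K\ge3$, comparing the two formulas shows that ECA is at least as efficient as PCA at every scatter matrix if and only if $\nu\le6$.

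## 7 Discussion

Kendall's tau needs no moments to reach the rate $N^{-1/2}$, but it needs them to keep a positive efficiency across scatter matrices. The cause is its Euclidean normalization. To see this, consider Dümbgen's (1998) affine equivariant estimator, which also uses pairwise differences. In standardized coordinates, its off-diagonal entries are asymptotically U-statistics with kernel $(p+2)x_ix_j/|x|^2$ evaluated at $x=Z-Z'$. This kernel is $f_{ij}$ at $\Sigma=I_p$. Inequality (B.3) below therefore bounds its asymptotic variance ratio by $4(p+2)/(3p)$, for all scatter matrices and radial laws.

Our suprema are taken after the limit $n\to\infty$ with $p$ fixed. The bounds are dimension-free, but we make no claim about the regime in which $p$ is comparable to $n$. The case $p=2$ is also not covered.

## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* 34, 122–148.

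Croux, C., Ollila, E. and Oja, H. (2002). Sign and rank covariance matrices: statistical properties and application to principal components analysis. In *Statistical Data Analysis Based on the $L_1$-Norm and Related Methods*, Birkhäuser, 257–269.

Dümbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* 50, 471–491.

Dürre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statist. Probab. Lett.* 111, 80–85.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47, 3009–3031.

Grinberg, E. and Zhang, G. (1999). Convolutions, transforms, and convex bodies. *Proc. London Math. Soc.* 78, 77–115.

Hallin, M., Paindaveine, D. and Verdebout, T. (2014). Efficient R-estimation of principal and common principal components. *J. Amer. Statist. Assoc.* 109, 1071–1083.

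Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. *J. Amer. Statist. Assoc.* 113, 252–268.

He, Y., Liu, Z. and Wang, Y. (2022). Distributed learning for principle eigenspaces without moment constraints. arXiv:2204.14049.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.

Koldobsky, A. (2005). *Fourier Analysis in Convex Geometry*. American Mathematical Society.

Li, Z., Zhang, X. and Zhou, W. (2025). Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus. arXiv:2503.03123.

Magyar, A. F. and Tyler, D. E. (2014). The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. *Biometrika* 101, 673–688.

Marden, J. I. (1999). Some robust estimates of principal components. *Statist. Probab. Lett.* 43, 349–359.

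Milman, E. (2006). Generalized intersection bodies. *J. Funct. Anal.* 240, 530–567.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* 155, 71–92.

---

# Supplementary Materials

Section A contains four auxiliary lemmas, and Section B proves the results of the main text.

## A Auxiliary Lemmas

For a subspace $F\subset\mathbb R^d$, let $P_F$ be the orthogonal projection onto $F$, and let $\sigma_F$ be the uniform probability measure on its unit sphere. We write $\sigma_2$ or $\sigma_3$ when only $\dim F$ matters.

Let $\Omega$ be a positive semidefinite $d\times d$ matrix of rank $\ell\ge3$, and let $W\sim N(0,\Omega)$. Put $b(\Omega)=\mathbb E|W|^{-2}<\infty$, and define a probability measure $\eta_\Omega$ on $S^{d-1}$ by
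$$
\int\psi\,d\eta_\Omega=\frac1{b(\Omega)}\,\mathbb E\big[\psi(W/|W|)\,|W|^{-2}\big].
$$
Let $F$ be the range of $\Omega$, and let $\Omega^+$ be its pseudoinverse. Polar coordinates show that $\eta_\Omega$ has density proportional to $(\omega^\top\Omega^+\omega)^{-(\ell-2)/2}$ with respect to $\sigma_F$. We write $\eta^\lambda$ for $\eta_\Omega$ when $\Omega=\operatorname{diag}(\lambda,1,1,1,0,\dots,0)$.

**Lemma A.1.** *Let $d\ge4$, and let $\Omega$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_d>0$.*

*(a) $\eta_\Omega$ is a mixture of rotations of $\sigma_2$.*

*(b) If $\gamma_1=\gamma_3$, it is a mixture of rotations of $\sigma_3$.*

*(c) If $\gamma_2=\gamma_4$, it is a mixture of rotations of the measures $\eta^\lambda$, $\lambda\ge1$.*

Part (a) is a case of the known fact that ellipsoids are generalized intersection bodies (Grinberg and Zhang, 1999; Milman, 2006). We include its short proof.

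*Proof.* (a) Let $\Theta$ be uniform on $S^{d-1}$. Then $\eta_\Omega$ is the law of $\Omega^{1/2}\Theta/|\Omega^{1/2}\Theta|$, weighted by $|\Omega^{1/2}\Theta|^{-2}$. Generate $\Theta$ by choosing a uniform plane $F$ and then a point from $\sigma_F$. On the unit circle of $F$, the map $\theta\mapsto\Omega^{1/2}\theta/|\Omega^{1/2}\theta|$ has Jacobian proportional to $|\Omega^{1/2}\theta|^{-2}$. Given $F$, the weighted image is therefore a multiple of $\sigma_{\Omega^{1/2}F}$.

For (b) and (c), we first prove a claim. *Suppose $\Omega^{-1}=A+B^\top B$, where $A$ is positive definite, $B\in\mathbb R^{(d-\ell)\times d}$ and $3\le\ell<d$. Then there are a random $\ell$-dimensional subspace $F$ and a random multiple $\mathcal L_F$ of its Lebesgue measure such that, for all Borel $\psi\ge0$,*
$$
\int_{\mathbb R^d}\frac{\psi(\omega)\,d\omega}{(\omega^\top\Omega^{-1}\omega)^{(d-2)/2}}=\mathbb E\int_F\frac{\psi(\omega)\,\mathcal L_F(d\omega)}{(\omega^\top A\omega)^{(\ell-2)/2}}. \tag{A.1}
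$$

By a linear change of variables, we may assume $A=I_d$. Let $T=G/\tau-B$, where $G$ has independent standard normal entries and $\tau^2\sim\chi^2_{\ell-2}$ is independent of $G$. For $\omega\neq0$, the vector $T\omega$ has a multivariate $t$ law. Its density at zero is
$$
D(\omega)=c_{d,\ell}\,|\omega|^{\ell-2}\big(|\omega|^2+|B\omega|^2\big)^{-(d-2)/2}.
$$
Write $T=[T_1\ T_2]$ with $T_2$ square, and split $\omega=(u,w)$ accordingly. For $u\ne0$, given $(\tau,T_2)$, the vector $T_1u$ has a Gaussian density $h_u$. Hence $-T_2^{-1}T_1u$ has conditional density $|\det T_2|\,h_u(-T_2w)$. Also $\mathbb Eh_u(-T_2w)=D(u,w)$. Tonelli's theorem gives
$$
\mathbb E\Big[|\det T_2|^{-1}\int\psi(u,-T_2^{-1}T_1u)\,du\Big]=\int\psi(\omega)D(\omega)\,d\omega .
$$
Replacing $\psi$ by $\psi(\omega)|\omega|^{2-\ell}$ proves (A.1) with $F=\ker T$.

Apply (A.1) to functions $\psi_0(\omega/|\omega|)\mathbf 1\{|\omega|\le1\}$. It follows that $\eta_\Omega$ is a mixture of probability measures with densities proportional to $(\omega^\top A\omega)^{-(\ell-2)/2}$ with respect to $\sigma_F$.

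For (b), take $\ell=3$ and $A=\gamma_1^{-1}I_d$. For (c), rescale so that $\gamma_2=1$, let $e$ be a leading unit eigenvector, and take $\ell=4$ and $A=I_d-(1-\gamma_1^{-1})ee^\top$. In both cases, $\Omega^{-1}-A$ is positive semidefinite of rank at most $d-\ell$. In (c), the form $\omega^\top A\omega$ restricted to $F$ has eigenvalues $(1/\lambda,1,1,1)$ for some $\lambda\ge1$. ∎

Let $(Y_{k,s})_s$ be a real orthonormal basis of the spherical harmonics of degree $k$ on $S^{d-1}$. For a probability measure $\eta$, put
$$
e_k(\eta)=\sum_s\Big(\int Y_{k,s}\,d\eta\Big)^2 .
$$
Each $e_k$ is convex, weakly continuous and invariant under orthogonal maps.

**Lemma A.2.** *For all $k$ and all $\lambda>0$, $e_k(\eta^\lambda)=e_k(\eta^{1/\lambda})$.*

*Proof.* Let $x=(\sqrt\lambda-1)/(\sqrt\lambda+1)$, so that $4x/(1+x)^2=1-1/\lambda$. Let $\mathcal U_l$ be the Chebyshev polynomials of the second kind. By the even part of their generating function, the density of $\eta^\lambda$ on $S^3$ is
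$$
\frac{1+x}{(1+x)^2-4x\omega_1^2}=\sum_{l\ge0}x^l\,\mathcal U_{2l}(\omega_1).
$$
Here $\mathcal U_{2l}(\omega_1)$ is a spherical harmonic of degree $2l$ on $S^3$.

By the addition theorem, $e_k(\eta)=\iint\Psi_k(\omega\cdot\omega')\,\eta(d\omega)\eta(d\omega')$ for a polynomial $\Psi_k$. Insert the series for both copies of $\eta^\lambda$. The Funk–Hecke formula on $S^3$ removes all terms with different values of $l$. So $e_k(\eta^\lambda)$ is an even function of $x$. Replacing $\lambda$ by $1/\lambda$ replaces $x$ by $-x$. ∎

From now on, $d=p+4$. Let $\Omega_{ij}$ be the diagonal matrix obtained from $\Sigma$ by listing each of $\lambda_i$ and $\lambda_j$ three times. Accordingly, write $y\in\mathbb R^d$ as $(y^{(i)},y^{(j)},y_*)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{p-2}$, and write $x\in\mathbb R^p$ as $(x_i,x_j,x_*)$.

**Lemma A.3.** *There are $\beta_k\in[0,\infty]$, depending only on $p$ and the law of $\xi$, such that $J(\eta)=\sum_k\beta_ke_k(\eta)$ satisfies*
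$$
J(\eta_{\Omega_{ij}})=v_{ij},\qquad J(\sigma_3)=C_1(\xi),\qquad J(\sigma_2)=C_2(\xi)\quad(\text{the last for }p\ge4).
$$

*Proof.* **Step 1: a smoothed Fourier representation.** Representations of this kind for negative powers of norms are standard; see Koldobsky (2005). Let $Z^\varepsilon=Z'+\varepsilon g$, with $g$ independent and standard normal. Its characteristic function is $\chi_\varepsilon(|\omega|)$, where $\chi_\varepsilon$ is real and $|\chi_\varepsilon(t)|\le e^{-\varepsilon^2t^2/2}$. Define
$$
\zeta_\varepsilon(u)=\int_0^\infty t\chi_\varepsilon(t)\cos(tu)\,dt,\qquad\Phi^\varepsilon_\eta(y)=\int\zeta_\varepsilon(y\cdot\omega)\,\eta(d\omega).
$$
The substitution $t=\sqrt s\,|W|$ gives the absolutely convergent formula
$$
\Phi^\varepsilon_{\eta_\Omega}(y)=\frac1{2b(\Omega)}\int_0^\infty\mathbb E\big[\chi_\varepsilon(\sqrt s\,|W|)\cos(\sqrt s\,W\cdot y)\big]ds. \tag{A.2}
$$
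We evaluate $\Phi^\varepsilon_\eta$ in three cases, identifying a subspace $F$ isometrically with $\mathbb R^{\dim F}$.

If $\dim F=2$, let $q_2^\varepsilon$ be the density of $Z^\varepsilon_{1:2}$. Fourier inversion gives
$$
\Phi^\varepsilon_{\sigma_F}(y)=2\pi q_2^\varepsilon(P_Fy). \tag{A.3}
$$

If $\dim F=3$, take $\Omega=P_F$ in (A.2), so that $b(\Omega)=1$. The expectation in (A.2) equals $\mathbb E\exp(-s|P_Fy-Z^\varepsilon_{1:3}|^2/2)$. Hence
$$
\Phi^\varepsilon_{\sigma_F}(y)=\mathbb E|P_Fy-Z^\varepsilon_{1:3}|^{-2}. \tag{A.4}
$$

Finally, let $\Omega=\Omega_{ij}$. Weighting a $\chi^2_1$ variable by its value gives a $\chi^2_3$ variable, so $b(\Omega)=b_{ij}$. Suppose $|y^{(i)}|=|x_i|$, $|y^{(j)}|=|x_j|$ and $y_*=x_*$. Put $A_i=|W^{(i)}|$ and $A_j=|W^{(j)}|$. Averaging over the directions of $W^{(i)}$ and $W^{(j)}$ gives
$$
x_ix_j\,\mathbb E\big[\cos(\sqrt s\,W\cdot y)\mid A_i,A_j,W_*\big]=\frac{\sin(\sqrt sA_ix_i)}{\sqrt sA_i}\,\frac{\sin(\sqrt sA_jx_j)}{\sqrt sA_j}\,\cos(\sqrt s\,W_*\cdot x_*).
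$$
The expectation of the left side is $x_ix_je^{-sQ(x)/2}$. The right side is bounded by the integrable variable $1/(sA_iA_j)$. As a function of $x$, it is a combination of plane waves whose frequencies all have length $\sqrt s\,|W|$. Replacing $x$ by $x-Z^\varepsilon$ and averaging over $Z^\varepsilon$ therefore multiplies it by $\chi_\varepsilon(\sqrt s\,|W|)$.

Now integrate in $s$, using $1/Q=\frac12\int_0^\infty e^{-sQ/2}ds$. Fubini's theorem applies because $|x_ix_j|/Q(x)$ is bounded. By (A.2),
$$
\mathbb Ef_{ij}(x-Z^\varepsilon)=x_ix_j\,\Phi^\varepsilon_{\eta_\Omega}(y). \tag{A.5}
$$

**Step 2: removing the smoothing.** Let $\mathcal M$ be the set of mixtures of rotations of $\sigma_2$. It contains $\sigma_3$ and, by Lemma A.1(a), every $\eta_{\Omega_{ij}}$. Fix $t>0$, and let $\Theta$ be uniform on $S^{d-1}$ and independent of $\xi$.

For $\dim F\in\{2,3\}$, the vector $tP_F\Theta$ has a bounded, compactly supported density. Also $q_2^\varepsilon\to q_2$ in $L^1(\mathbb R^2)$. By (A.3), $\Phi^\varepsilon_{\sigma_F}(t\Theta)$ is Cauchy in $L^1$ as $\varepsilon\to0$, uniformly over planes $F$. Hence, for every $\eta\in\mathcal M$, $\Phi^\varepsilon_\eta(t\Theta)$ has an $L^1$ limit $\Phi_\eta(t\Theta)$.

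By the Funk–Hecke formula, there are scalars $a_k^\varepsilon(t)$, not depending on $\eta$ or $s$, such that
$$
\mathbb E\big[\Phi^\varepsilon_\eta(t\Theta)Y_{k,s}(\Theta)\big]=a_k^\varepsilon(t)\int Y_{k,s}\,d\eta .
$$
If $e_k$ is not identically zero on $\mathcal M$, the $L^1$ convergence shows that $a_k(t)=\lim_{\varepsilon\to0}a_k^\varepsilon(t)$ exists. Otherwise, put $a_k=0$.

Parseval's identity holds for $L^1$ functions, with both sides possibly infinite. It gives $\mathbb E\Phi_\eta(t\Theta)^2=\sum_ka_k(t)^2e_k(\eta)$. Setting $\beta_k=4\,\mathbb E[\xi^4a_k(\xi)^2]/(p(p+2))$, we obtain
$$
J(\eta)=\frac4{p(p+2)}\,\mathbb E\big[\xi^4\Phi_\eta(\xi\Theta)^2\big],\qquad\eta\in\mathcal M. \tag{A.6}
$$

**Step 3: identifying the three values.** Compare the Dirichlet densities of the squared coordinates. The law of $(|\Theta^{(i)}|,|\Theta^{(j)}|,\Theta_*)$ is that of $(|U_i|,|U_j|,U_*)$ weighted by $p(p+2)U_i^2U_j^2$. So if $\Phi_\eta(y)=\varphi(|y^{(i)}|,|y^{(j)}|,y_*)$, then (A.6) becomes
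$$
J(\eta)=4\,\mathbb E\big[Z_i^2Z_j^2\,\varphi(|Z_i|,|Z_j|,Z_*)^2\big]. \tag{A.7}
$$

The function $f_{ij}$ is bounded and continuous off the origin, and $Z'$ has no atoms. So the left side of (A.5) tends to $\mathbb Ef_{ij}(x-Z')$, and (A.7) gives $J(\eta_{\Omega_{ij}})=v_{ij}$.

Next, let $F$ be the block of $y^{(i)}$. The right side of (A.4) is a Gaussian mollification of
$$
\mathbb E|u-Z_{1:3}|^{-2}=H(|u|)/|u|,\qquad u\in\mathbb R^3,
$$
where the equality follows by integrating over the direction of $Z_{1:3}$. This function is the sum of an integrable and a bounded function, so its mollifications converge locally in $L^1$. Then (A.7) gives $J(\sigma_3)=C_1$.

If $p\ge4$, let $F$ be spanned by two coordinates of $y_*$. Then (A.3) and (A.7) give $J(\sigma_2)=C_2$. ∎

**Lemma A.4.** *Let $f$ be bounded, even and homogeneous of degree zero on $\mathbb R^p\setminus\{0\}$, with $\mathbb Ef(U)=0$. For $r,s>0$, put $Tf(\theta)=\mathbb Ef(r\theta-sU)$. Then, in $L^2(S^{p-1})$,*
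$$
\|Tf\|\le\frac{r^2}{r^2+s^2}\,\|f\|.
$$

*Proof.* By Jensen's inequality, $T$ is a contraction. It commutes with orthogonal maps, so it acts on the harmonics of degree $k$ as a scalar $\phi(z)$, where $z=s^2/r^2$. Only degrees $k=2l\ge2$ occur in $f$. It suffices to show that $\psi(z)=(1+z)\phi(z)$ satisfies $|\psi|\le1$ for each such degree.

Let $h$ be a harmonic of degree $2l$, extended homogeneously with degree zero. Its spherical mean is
$$
u(x,s)=\mathbb Eh(x-sU)=\phi(s^2/|x|^2)\,h(x).
$$
By bounded convergence, $\phi$ is continuous on $[0,\infty)$, with $\phi(0)=1$. Where $|x|\ne|s|$, the function $u$ is real analytic and even in $s$, and it satisfies Darboux's equation $\Delta_xu=u_{ss}+(p-1)u_s/s$. Put $\gamma=p/2-1$. Since $\Delta h=-4l(l+\gamma)h/|x|^2$, this equation reads
$$
z(1-z)\phi''+\{1-z+\gamma(1+z)\}\phi'+l(l+\gamma)\phi=0,\qquad z\ne1 .
$$
Equivalently, $a\psi''+b\psi'+c\psi=0$, where
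$$
a=z(1-z),\qquad b=\frac{(1-z)^2}{1+z}+\gamma(1+z),\qquad c=l(l+\gamma)-\gamma-\Big(\frac{1-z}{1+z}\Big)^2 .
$$
Note that $c>0$ on $(0,\infty)$.

On $(0,1)$, we use Sonin's classical energy method. Let $\mathcal E=\psi^2+a\psi'^2/c$. Then
$$
\mathcal E'=\frac{\psi'^2}c\Big(a'-2b-\frac{ac'}c\Big)\le0,
$$
because $ac'\ge0$ and $a'-2b\le(-1+3z-4z^2)/(1+z)<0$. If $l\ge2$, then $c(0)>0$, so $\mathcal E(0+)=1$. If $l=1$, then $a/c$ is bounded and the equation at zero gives $\psi'(0)=0$, so again $\mathcal E(0+)=1$. Hence $|\psi|\le1$ on $[0,1]$.

On $(1,\infty)$, we have $a<0<c$. So $\psi$ has no positive local maximum and no negative local minimum there. It remains to bound $\psi$ at infinity.

The function $u(\cdot,1)$ is smooth near the origin, and polynomials of degree less than $2l$ are orthogonal to $h$ on spheres. Taylor's formula therefore gives $\phi(z)=O(z^{-l})$. Thus $\psi(z)\to0$ if $l\ge2$. If $l=1$, take $h=x_1x_2/|x|^2$. Then
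$$
\lim_{z\to\infty}\psi(z)=\partial_1\partial_2u(0,1)=\mathbb E\big[1-2U_1^2-2U_2^2+8U_1^2U_2^2\big]=\frac{p-2}{p+2}.
$$
In both cases, $|\psi|\le1$ on $(1,\infty)$. ∎

## B Proof of the Main Theorems

### Proof of Proposition 3.1

Let $P=V_KV_K^\top$. Let $M$ be a diagonal matrix whose first $K$ entries exceed the others by at least $\Delta>0$. For symmetric $E$, let $L_M(E)$ be the symmetric matrix with entries $E_{ij}/(M_{ii}-M_{jj})$ for $i\le K<j$ and with zero diagonal blocks. Any leading rank-$K$ eigenprojection $P_E$ of $M+E$ satisfies
$$
\|P_E-P-L_M(E)\|_F\le c_p\|E\|_F^2/\Delta^2, \tag{B.1}
$$
where $c_p$ depends only on $p$. For $\|E\|_2\le\Delta/10$, this is the standard second-order bound (Fan et al., 2019, Lemma 2). Otherwise, it follows from the boundedness of projections.

The direction of $Z-Z'$ is uniform. So $\mathbf K=\mathbb E\widehat{\mathbf K}^{(1)}$ is diagonal, with
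$$
\mathbf K_{ii}=\mathbb E\frac{\lambda_ig_i^2}{Q(g)}=\frac12\int_0^\infty\frac{\lambda_i}{1+s\lambda_i}\prod_l(1+s\lambda_l)^{-1/2}ds .
$$
Subtracting gives $\mathbf K_{ii}-\mathbf K_{jj}=(\lambda_i-\lambda_j)b_{ij}$.

The $(i,j)$ entry of the Kendall kernel is $\sqrt{\lambda_i\lambda_j}\,b_{ij}f_{ij}(Z-Z')$. For $E=\widehat{\mathbf K}^{(1)}-\mathbf K$, Hoeffding's variance formula and inequality give
$$
n\operatorname{Var}(E_{ij})=\lambda_i\lambda_jb_{ij}^2v_{ij}+O(n^{-1}),\qquad\mathbb E\|E\|_F^8=O(n^{-4}).
$$
Put $\bar P=\mathbb E\widehat P^{(1)}$. By (B.1),
$$
\|\bar P-P\|_F=O(n^{-1}),\qquad\mathbb E\|\widehat P^{(1)}-\bar P\|_F^4=O(n^{-2}),\qquad n\operatorname{Var}(\widehat P^{(1)}_{ij})=\alpha_{ij}v_{ij}+O(n^{-1/2}).
$$

Changing the sign of one coordinate of every $X_t-\mu$ preserves the law of the sample, so $\bar P$ is diagonal. For large $n$, its leading eigenprojection is therefore exactly $P$.

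Apply (B.1) again, with $M=\bar P$ and $E=m^{-1}\sum_l(\widehat P^{(l)}-\bar P)$. Independence gives $\mathbb E\|E\|_F^4=O(N^{-2})$ and $\operatorname{Var}(E_{ij})=\operatorname{Var}(\widehat P^{(1)}_{ij})/m$. Since $\bar P_{ii}-\bar P_{jj}=1+O(n^{-1})$, the assertion follows.

The spatial sign covariance matrix has the same mean $\mathbf K$, and its $(i,j)$ entry has variance $\lambda_i\lambda_jb_{ij}^2s_{ij}/n$. The same argument applies to it. ∎

### Proof of Theorem 4.1

**Upper bounds.** Lemma A.1(a), convexity and invariance give $e_k(\eta_{\Omega_{ij}})\le e_k(\sigma_2)$ for every $k$. By Lemma A.3, $v_{ij}\le C_2$ when $p\ge4$.

If $i=1$, the largest eigenvalue of $\Omega_{ij}$ has multiplicity at least three. Lemma A.1(b) then gives $v_{1j}\le C_1$ in the same way.

If $i=2<j$, the second, third and fourth eigenvalues of $\Omega_{ij}$ are equal. For $\lambda\ge1$, Lemma A.2 and Lemma A.1(b) in $\mathbb R^4$ give
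$$
e_k(\eta^\lambda)=e_k(\eta^{1/\lambda})\le e_k(\sigma_3).
$$
Lemma A.1(c) now gives $v_{2j}\le C_1$. Since $R_K$ is a weighted average of the $v_{ij}$ with $i\le K<j$, both upper bounds follow.

**Lower bounds.** By Fatou's lemma, $J$ is lower semicontinuous under weak convergence, including where it is infinite.

For $K=1$, take $\Sigma=\operatorname{diag}(1,\delta,\dots,\delta)$ and let $\delta\to0$. Dominated convergence, with dominating variable $|W^{(1)}|^{-2}$, gives $\eta_{\Omega_{1j}}\to\sigma_3$. Hence $\liminf R_1\ge J(\sigma_3)=C_1$.

For $K=2$, take $\Sigma=\operatorname{diag}(\lambda,1,\delta,\dots,\delta)$ with $\lambda>1$. As $\delta\to0$, we have $\eta_{\Omega_{2j}}\to\eta^\lambda$ and $\alpha_{1j}/\alpha_{2j}\to1/\lambda$. By Lemma A.2,
$$
\sup_\Sigma R_2\ge\frac\lambda{1+\lambda}J(\eta^\lambda)=\frac\lambda{1+\lambda}J(\eta^{1/\lambda}).
$$
As $\lambda\to\infty$, $\eta^{1/\lambda}\to\sigma_3$. Hence $\sup_\Sigma R_2\ge C_1$.

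For $K\ge3$, take $\lambda_1=\lambda_2=1$, $\lambda_3=\dots=\lambda_K=2\delta$ and $\lambda_{K+1}=\dots=\lambda_p=\delta$. Then $\alpha_{ij}=2$ for $i\ge3$, and $\alpha_{ij}=O(\delta)$ for $i\le2$.

Fix $3\le i\le K<j$, and let $W\sim N(0,\Omega_{ij})$. We have $|W|^2=S+\delta T$, where $S=W_1^2+W_2^2\sim\chi^2_2$, and $T$ is independent of $S$ with a law not depending on $\delta$. Since $\mathbb ES^{-1}=\infty$, we have $b_{ij}\to\infty$. The density of $S$ is at most $1/2$, so
$$
\int(1-\omega_1^2-\omega_2^2)\,d\eta_{\Omega_{ij}}=\frac1{b_{ij}}\,\mathbb E\frac{\delta T}{(S+\delta T)^2}\le\frac1{2b_{ij}}\to0 .
$$
Moreover, $\eta_{\Omega_{ij}}$ is invariant under rotations of the first two coordinates. Hence it converges to $\sigma_2$, and $\liminf R_K\ge J(\sigma_2)=C_2$. ∎

### Proof of Theorem 4.2

Let $\Psi=H$ if $a=1$, and $\Psi=2\pi q_2$ if $a=2$. Given $A=|Z_{1:a+2}|$, the vector $Z_{1:a}$ is uniform on the ball of radius $A$ in $\mathbb R^a$. Thus $\Psi=\mathbb E\psi_A$, where $\psi_A(x)=A^{-a}\psi(x/A)$ and
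$$
\psi(x)=\tfrac12\log\left|\frac{1+x}{1-x}\right|\quad(a=1),\qquad\psi(x)=2\cdot\mathbf 1\{|x|<1\}\quad(a=2).
$$

The density of $U_{1:a}$ on the unit ball is $c_a(1-|u|^2)^{(p-a-2)/2}$, where
$$
c_1=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)},\qquad c_2=\frac{p-2}{2\pi}.
$$
Put $d_1=c_1/(p-1)$ and $d_2=1/(2\pi p)$. Conditioning on $(\xi,U_{1:a})$ gives
$$
C_a=4\int_{\mathbb R^a}\Psi^2w_a,\qquad w_a(x)=d_a\,\mathbb E\Big[\xi^a\big(1-|x|^2/\xi^2\big)_+^{(p+a-2)/2}\Big].
$$

We next show that
$$
\int\Psi^2=(a\pi)^2\int q_a^2=(a\pi)^2c_a\,\mathbb E|Z-Z'|^{-a}. \tag{B.2}
$$
The first equality is immediate for $a=2$. For $a=1$, apply the $L^2$ isometry of the Hilbert transform to two uniform densities, and then average over $A,A'$. Tonelli's theorem applies because $\psi_A\psi_{A'}\ge0$.

For the second equality, let $n_\varepsilon$ be the $N(0,\varepsilon^2I_a)$ density. By Plancherel's theorem and monotone convergence, $\mathbb En_\varepsilon((Z-Z')_{1:a})\to\int q_a^2$. On the other hand, $Z-Z'$ is spherical, so the density of $(Z-Z')_{1:a}$ at $x$ increases to $c_a\mathbb E|Z-Z'|^{-a}$ as $|x|\downarrow0$. This proves (B.2).

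It follows that $4w_a(0)\int\Psi^2=\theta_aM_a$, where $\theta_1=4\pi^2c_1^2/(p-1)$ and $\theta_2=4(p-2)/p$. Log-convexity of $\Gamma$ gives $p-2\le2\pi c_1^2\le p-1$. Hence $2\le\theta_a\le2\pi$. Since $w_a\le w_a(0)$, the upper bound follows.

For the lower bound, note that $C_a$ and $M_a$ are scale invariant. Rescale so that $\sqrt p$ is a median of $\xi$. Then $\mathbb E[\xi^a;\xi\ge\sqrt p]\ge\mathbb E\xi^a/2$. Since $(1-1/p)^{p/2}\ge1/2$,
$$
w_a(x)\ge w_a(0)/4\qquad\text{for }|x|\le1 .
$$

Let $B=\max(A,A')$. The integral $\int\psi_A\psi_{A'}$ equals $\pi^2/(2B)$ for $a=1$ and $4\pi/B^2$ for $a=2$. Furthermore,
$$
\int_{|x|\le B/3}\psi_A\psi_{A'}\ge\tfrac2{81}B^{-a}.
$$
To check this, scale to $B=1$. For $a=1$ and $0<x\le1$, we have $\psi_A(x)\ge\min(x/A^2,1/x)\ge x$, and likewise for $A'$. For $a=2$, the integral is at least $4\pi/9$.

Both $B^{-a}$ and $\mathbf 1\{B\le3\}$ decrease in $B$, so they are positively correlated. Therefore
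$$
\int_{|x|\le1}\Psi^2\ge\tfrac2{81}\,\mathbb E[B^{-a};B\le3]\ge\tfrac2{81}\,\mathbb P(A\le3)^2\,\mathbb EB^{-a}\ge\frac{\mathbb P(A\le3)^2}{162\pi}\int\Psi^2 .
$$
Markov's inequality gives
$$
\mathbb P(A\le3)\ge\tfrac12\,\mathbb P\big(p|U_{1:a+2}|^2\le9\big)\ge\tfrac5{18}.
$$
Together with the bound on $w_a$, this proves $C_a\ge cM_a$.

Finally, $B^{-a}\le(AA')^{-a/2}$ and $\mathbb E|U_{1:a+2}|^{-a/2}<\infty$. So $\mathbb E\xi^{-a/2}<\infty$ implies $\int\Psi^2<\infty$, and hence $\mathbb E|Z-Z'|^{-a}<\infty$ by (B.2). This gives the last assertion. ∎

### Proof of Theorem 4.3

Condition on $\xi=r$, and apply Minkowski's inequality and Lemma A.4 to $f_{ij}$. The function $\theta\mapsto\mathbb Ef_{ij}(r\theta-Z')$ has $L^2$ norm at most $\sqrt{s_{ij}}\,\mathbb E[r^2/(r^2+\xi'^2)]$. For independent copies $\xi_1,\xi_2,\xi_3$ of $\xi$, it follows that
$$
v_{ij}\le4s_{ij}\,\mathbb E\frac{\xi_1^4}{(\xi_1^2+\xi_2^2)(\xi_1^2+\xi_3^2)}\le4s_{ij}\,\mathbb E\frac{\xi_1^2}{\xi_1^2+\xi_2^2+\xi_3^2}=\frac43s_{ij}. \tag{B.3}
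$$

For sharpness, take $\xi=e^{tV}$ with $V$ uniform on $[0,1]$, and let $t\to\infty$. Almost surely,
$$
f_{ij}(Z-Z')\to f_{ij}(U)\mathbf 1\{V>V'\}+f_{ij}(U')\mathbf 1\{V<V'\}.
$$
By bounded convergence, the conditional expectation given $(V,U)$ tends to $Vf_{ij}(U)$. Hence $v_{ij}\to4s_{ij}\mathbb EV^2=\frac43s_{ij}$ for all pairs simultaneously. ∎

### Proof of Corollary 5.1

All matrices used for the lower bounds in Theorem 4.1 have the form $LL^\top+\delta I_p$. This proves (i).

For (ii), rescale so that $\lambda_1=1$. Let $\Omega_{ij}$ have eigenvalues $\gamma_l\le1$ and trace $t\ge r$, and let $W\sim N(0,\Omega_{ij})$. The weighting argument of Lemma A.3 gives $s_{ij}=\mathbb E|W|^{-4}/(\mathbb E|W|^{-2})^2$. By Jensen's inequality, $\mathbb E|W|^{-2}\ge1/t$. Since $1+s\gamma_l\ge(1+s)^{\gamma_l}$,
$$
\mathbb E|W|^{-4}=\frac14\int_0^\infty s\prod_l(1+s\gamma_l)^{-1/2}ds\le\frac14\int_0^\infty\frac{s\,ds}{(1+s)^{t/2}}=\frac1{(t-2)(t-4)} .
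$$
The function $t^2/((t-2)(t-4))$ decreases on $(4,\infty)$. Theorem 4.3 now gives (ii). ∎

### Proof of Corollary 6.1

The infinite values follow from Theorem 4.2. For the others, write $Z=g/\sqrt\tau$. Here $\tau=1$ in the Gaussian case and, up to scale, $\tau\sim\chi^2_\nu$ in the $t_\nu$ case.

We have $q_2(x)=\mathbb E[\tau e^{-\tau|x|^2/2}]/(2\pi)$. For independent copies $\tau_1,\tau_2,\tau_3$ of $\tau$, a Gaussian integral gives
$$
C_2=4\,\mathbb E\frac{\tau_2\tau_3}{\tau_1(\tau_1+\tau_2+\tau_3)} .
$$
This is $4/3$ in the Gaussian case. In the $t_\nu$ case, let $(D_1,D_2,D_3)$ be Dirichlet with all parameters $\nu/2$. Then $C_2=4\,\mathbb E[D_2D_3/D_1]=4\nu/(3(\nu-2))$.

For $C_1$, let $\mathcal G(z)=\int q_1(u)(z-u)^{-1}du$ on the upper half-plane. In the cases considered, $q_1(u)$ and $uq_1(u)$ are integrable and have integrable Fourier transforms. So $\mathcal G$ extends continuously to the real line, with values $H-\mathrm i\pi q_1$, and $z\mathcal G(z)\to1$ uniformly as $|z|\to\infty$.

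Integrate $\mathcal G^3$ and $z^2\mathcal G^3$ around large half-discs, and take imaginary parts. This gives
$$
\int H^2q_1=\frac{\pi^2}3\int q_1^3,\qquad\int x^2H^2q_1=\frac13+\frac{\pi^2}3\int x^2q_1^3 .
$$
The first identity is familiar from free probability (Voiculescu, 1993).

In the Gaussian case, $\int q_1^3=1/(2\pi\sqrt3)$, so $C_1=4\int H^2q_1=2\pi/(3\sqrt3)$.

In the $t_\nu$ case, $q_1(x)=(1+x^2)^{-(\nu+1)/2}/\mathrm B(1/2,\nu/2)$ and $\mathbb E[Z_2^2\mid Z_1=x]=(1+x^2)/(\nu-1)$. Hence
$$
C_1=\frac4{3(\nu-1)}\Big[1+\pi^2\int(1+x^2)\,q_1^3\Big].
$$
The last integral equals $\mathrm B(1/2,3\nu/2)/\mathrm B(1/2,\nu/2)^3$. ∎
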